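# On the Complexity of Hiding Gaussians Behind Friction

Claude

*Autonomous unpublished manuscript*

## Contents

1. Background
2. Friction Model and Problems
3. Preliminaries
4. Hardness
5. Algorithms
6. Open Problems

## 1. Background

Data often reach a statistician only after a known, lossy transformation. Zhu [20], building on Rosett [17], calls such a transformation a *friction function* and asks when the Gaussian behind the data can still be identified. For convex level sets this is now well understood. Fotakis et al. [7] gave sample-efficient estimators of the mean, and Kalavasis et al. [12] characterized identifiability and gave polynomial-time algorithms.

Zhu also proves a result in the opposite direction: any $m$ Gaussians become unidentifiable under some nonconstant binary friction function with at most $m$ discontinuities [20, Theorem 9]. The proof goes through Consensus-Halving, a problem that goes back to Neyman [13] and to Hobby and Rice [10]. It is written for a common variance and works unchanged for arbitrary variances. To construct the function, [20, Remark 4] points to the method of Simmons and Su [19]. However, that method takes exponential time in the worst case [3, 6]. This paper asks whether the function can be found efficiently.

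General Consensus-Halving is complete for the class PPA [4, 5], so it is at least as hard as computing a Nash equilibrium. It remains so for densities made of two uniform blocks [6], and for constant error [2, 16]. These reductions use densities with separated blocks, which act as wires between distant parts of the line. A Gaussian has one mode and two parameters, so the reductions do not apply to it. To our knowledge, no hardness result was known for Gaussians.

**Summary of Results.** The input is a list of $m$ univariate Gaussians and a tolerance $\varepsilon$, written in binary with total length $\lambda$.

- If the variances may differ and $\varepsilon$ may be exponentially small, finding the friction function is **PPA-complete** (Theorem 6). For every fixed $\delta\in(0,1)$, this holds with $\varepsilon=2^{-\lceil m^\delta\rceil}$ and with $m+m^{1-\delta}$ discontinuities allowed. It holds even if the common probability of observing 1 may be anywhere in $[1/4,3/4]$.
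- If the variances are equal, as in the model of [20], the function can be found in time **polynomial in $\lambda$**, hence polynomial in $\log(1/\varepsilon)$ (Theorem 10).
- For arbitrary variances, it can be found in time $\exp(O(\log^3(\lambda/\varepsilon)))$ (Theorem 12).

Thus hardness needs both unequal variances and superpolynomially small error, unless all of PPA can be solved in quasipolynomial time.

## 2. Friction Model and Problems

**Definition 1.** A *sign function* is a piecewise constant map $s:\mathbb R\to\{-1,1\}$ with finitely many discontinuities, called *cuts*. It represents the binary friction function $\phi=(1+s)/2$. We write $\langle s,f\rangle=\int s(x)f(x)\,dx$.

If $z$ has density $g$, then $\Pr[\phi(z)=1]=(1+\langle s,g\rangle)/2$.

**Definition 2.** Let $g_1,\dots,g_m$ be densities. We say that $s$ *$\varepsilon$-halves* them if $|\langle s,g_i\rangle|\le\varepsilon$ for all $i$. We say that $s$ *$\varepsilon$-hides* them if there is $\beta\in[-1/2,1/2]$ with $|\langle s,g_i\rangle-\beta|\le\varepsilon$ for all $i$.

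When $s$ $\varepsilon$-hides the densities, the $m$ observed laws are within total variation distance $\varepsilon$ of each other. The restriction on $\beta$ rules out friction functions that are almost constant.

**2.1. Problem Setting 1 – Gaussian Halving.** We are given rational $\mu_i$, $\sigma_i^2>0$ and $\varepsilon\in(0,1/4]$. Let $g_i$ be the density of $\mathcal N(\mu_i,\sigma_i^2)$. We must output a sign function with at most $m$ rational cuts that $\varepsilon$-halves $g_1,\dots,g_m$.

**2.2. Problem Setting 2 – Gaussian Hiding.** The input and the number of cuts are the same, but the output only has to $\varepsilon$-hide the densities. Every solution of the first problem solves the second. We prove hardness for Hiding and give algorithms for Halving.

**Example 1** (Common mean)**.** Gaussians with the same mean $p$ see only the sum $s(p+x)+s(p-x)$. Many of them, with different variances, therefore tie the behavior of $s$ to the left of $p$ to its behavior to the right. This symmetry will take the place of separated blocks.

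*Remark* 1. Gaussian integrals can only be approximated. For the purpose of membership in PPA, the inequalities in Definition 2 are tested using a fixed polynomial-time routine that evaluates each $\langle s,g_i\rangle$ within $\varepsilon/4$. None of our results is affected by a constant factor in $\varepsilon$.

## 3. Preliminaries

**Theorem 3** (Hobby and Rice [10])**.** *For any integrable $f_1,\dots,f_m$ on $\mathbb R$, some sign function with at most $m$ cuts satisfies $\langle s,f_i\rangle=0$ for all $i$.*

The usual statement is for a bounded interval, and a change of variables gives this one.

**Theorem 4** (Filos-Ratsikas, Hollender, Sotiraki and Zampetakis [6])**.** *Given $n$ piecewise constant densities on $[0,1]$ and an inverse-polynomial $\varepsilon$, it is PPA-hard to $\varepsilon$-halve them with at most $n+1$ cuts.*

They allow as many as $n+n^{1-\delta}$ cuts. We use the following matrix form.

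**Lemma 5.** *The following problem is PPA-hard. Given $n<N$ and a rational matrix $A\in[0,1]^{n\times N}$ with row sums 1, find a sign function $s^*$ on $[0,N]$ with at most $n+1$ cuts such that*
$$\Big|\sum_{j=1}^N A_{ij}\int_{j-1}^j s^*\Big|\le\frac1N\qquad\text{for all }i.$$

*Proof:* Take a common partition on whose pieces all densities in Theorem 4 are constant. Stretch each piece to unit length, and let $A_{ij}$ be the mass of piece $j$ under density $i$. Append zero columns until $N>\max(n,1/\varepsilon)$. □

We also need two classical identities. The first is the logarithmic potential of the semicircle law [18]:
$$\frac2\pi\int_{-1}^1\log|x-t|\,\sqrt{1-t^2}\,dt\le x^2-\frac12-\log2,\qquad\text{with equality for }|x|\le1.\tag{3.1}$$
The second is the Harish-Chandra–Itzykson–Zuber formula [11]. For $\mu,x\in\mathbb R^{m+1}$,
$$\det(e^{\mu_ix_j})_{i,j=0}^m=\frac{\prod_{i<j}(\mu_j-\mu_i)(x_j-x_i)}{\prod_{k=1}^m k!}\;\mathbb E_U\,e^{\operatorname{tr}(\operatorname{diag}(\mu)\,U\operatorname{diag}(x)\,U^*)},\tag{3.2}$$
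where $U$ is a Haar-distributed unitary matrix.

## 4. Hardness

We state the main theorem first and then develop the parts of its proof.

**Theorem 6.** *Gaussian Halving and Gaussian Hiding, with arbitrary variances and $\varepsilon$ in binary, are PPA-complete. For every fixed $\delta\in(0,1)$, they remain so when all of the following hold:*

1. *$\varepsilon=2^{-\lceil m^\delta\rceil}$;*
2. *$\max_i\sigma_i/\min_i\sigma_i\le m^\delta$;*
3. *the output may have up to $m+m^{1-\delta}$ cuts.*

The reduction starts from Lemma 5. Its variables are the integrals of a sign function over tiny intervals, centered at points that we call *sites*. We impose linear equations on these variables in three steps.

- Groups of Gaussians with a common mean copy all variables to their mirror images. Logarithmically many reflections give one copy of the input variables for each row of $A$.
- A chain of narrower Gaussians runs along each copy and evaluates that row.
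- Very narrow Gaussians force rapid oscillation away from the sites, so that the rest of the line contributes almost nothing.

As in [4, 6], we finish by counting the cuts that the construction forces.

Throughout this section, *polynomially bounded* means at most $N^{O(1)}$ in absolute value, and *negligible* means $e^{-\Omega(N)}$. Implied constants are absolute. By appending zero columns, we assume that $N$ exceeds a sufficiently large constant.

**4.1. Packets.** Finite differences let $D$ nearly identical Gaussians enforce $D$ conditions of a more flexible form. This is the only step that needs exponentially small error.

**Lemma 7.** *Let $q\ge-1$ be a monic quadratic and $g$ a Gaussian density. Suppose that $D$, the coefficients of $q$, and the mean, variance and inverse variance of $g$ are polynomially bounded and computable to any precision in polynomial time. Fix a constant $C$, and call*
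$$\{P(q)\,g:\ \deg P<D,\ \text{all coefficients of }P\text{ at most }2^{N^C}\text{ in absolute value}\}$$
*a* packet of order $D$*. In polynomial time one can compute $\varepsilon_0=2^{-N^{O(1)}}$ and $D$ Gaussian densities $g_0,\dots,g_{D-1}$ with rational parameters such that, for every measurable $u$ with $|u|\le2$,*
$$\max_i|\langle u,g_i\rangle|\le\varepsilon_0\quad\Longrightarrow\quad|\langle u,f\rangle|\le2^{-N}\ \text{ for every }f\text{ in the packet}.$$
*Their means, variances and inverse variances are polynomially bounded.*

*Proof:* For $0<\tau\le1/D$, put $q_\tau=(1-e^{-\tau q})/\tau$. Since $\tau q\ge-1$, we have $|q_\tau-q|\le\tau q^2$ and $|q_\tau|\le2|q|$. Hence
$$|q_\tau^j-q^j|\le\tau j2^j|q|^{j+1}.$$
The moments $\int|q|^{j+1}g$ with $j<D$ are at most $2^{N^{O(1)}}$. So for a suitable $\tau=2^{-N^{O(1)}}$, we have $\|P(q)g-P(q_\tau)g\|_1\le2^{-N-2}$ throughout the packet.

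Expanding the powers of $q_\tau$ gives $P(q_\tau)g=\sum_{i<D}b_ig_i$. Here $g_i$ is the Gaussian density proportional to $ge^{-i\tau q}$, and $\sum_i|b_i|\le B$ for some $B=2^{N^{O(1)}}$. Put $\varepsilon_0=2^{-N}/(6B)$. Round the parameters of each $g_i$ to polynomially many bits, so that it changes by at most $\varepsilon_0$ in $L^1$. Then
$$|\langle u,P(q)g\rangle|\le2\cdot2^{-N-2}+3\varepsilon_0B=2^{-N}.\qquad\square$$

**4.2. Mirrors.** We need functions in a packet that equal 1 at a symmetric pair of points and vanish at many other pairs. They must also be polynomially bounded on the whole line. This holds when the points follow the semicircle law.

For integers $1\le D\le R/4$, let $\nu$ be the measure on $[-R,R]$ with density $\frac{4D}{\pi R^2}\sqrt{R^2-t^2}$. Its total mass is $2D$. Put $w(x)=e^{-2Dx^2/R^2}$.

**Lemma 8.** *Let $0<r_1<\dots<r_D\le R$ be integers such that $|\#\{j:r_j\le t\}-\nu([0,t])|\le3$ for all $t\in[0,R]$. Define*
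$$\ell_j(x)=\frac{w(x)}{w(r_j)}\prod_{i\ne j}\frac{x^2-r_i^2}{r_j^2-r_i^2}.$$
*Then $|\ell_j|+|\ell_j'|\le(3R)^{14}$ on $\mathbb R$, and $|\ell_j(x)|+|\ell_j'(x)|\le(3R)^{14}e^{-D|x|/(2R)}$ for $|x|\ge2R$.*

*Proof:* Put
$$\Psi(x)=\prod_{i=1}^D\max(1,|x-r_i|)\max(1,|x+r_i|),\qquad C_0=\Big(\frac R{2\sqrt e}\Big)^{2D}.$$
Let $|x|\le2R$. The function $t\mapsto\log^+|x-t|$ has total variation at most $2\log(3R)$ on $[-R,R]$. The counting measure of $\{\pm r_i\}$ has the same mass as $\nu$, and their distribution functions differ by at most 3. Integration by parts gives
$$\Big|\log\Psi(x)-\int\log^+|x-t|\,d\nu(t)\Big|\le6\log(3R).$$
The density of $\nu$ is at most $1/\pi$, so replacing $\log^+$ by $\log$ lowers the integral by at most 1. By (3.1),
$$\frac{w\Psi}{C_0}\le e(3R)^6\ \text{ on }[-2R,2R],\qquad\frac{w\Psi}{C_0}\ge(3R)^{-6}\ \text{ on }[-R,R].\tag{4.1}$$
For $|x|=uR$ with $u\ge2$, the bound $\Psi(x)\le((u+1)R)^{2D}$ gives
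$$\frac{w(x)\Psi(x)}{C_0}\le\big(2(u+1)e^{1/2-u^2}\big)^{2D}\le e^{-uD}.\tag{4.2}$$

Let $P_j(x)=\prod_{i\ne j}(x^2-r_i^2)$. Then $|P_j|\le\Psi$ and $|P_j'|\le2D\Psi$. Since the $r_i$ are distinct positive integers, $|P_j(r_j)|=\Psi(r_j)/(2r_j)$. Also $|w'(x)|\le w(x)|x|/R$. With the lower bound in (4.1), we get
$$|\ell_j(x)|+|\ell_j'(x)|\le\Big(1+2D+\frac{|x|}R\Big)\,2R\,(3R)^6\,\frac{w(x)\Psi(x)}{C_0}.$$
The upper bounds in (4.1) and (4.2) now give both claims. □

**4.3. The Linear System.** We build a finite set $X$ of sites and a list of *test functions*. Put
$$L=\lceil\log_2(n+1)\rceil,\qquad h_k=32\cdot4^{L-k},\qquad T_k=10^kNh_0,\qquad T=T_L.$$
These numbers are polynomially bounded for $0\le k\le L$. The *source sites* are $B_0=\{h_0,2h_0,\dots,Nh_0\}$.

*Copying.* For $k=0,\dots,L-1$, suppose we have a set $B_k\subset\mathbb Z\cap[0,T_k]$ whose points are at least $h=h_k$ apart. Stage $k$ uses
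$$p=2T_k,\qquad R=4T_k,\qquad D=R/h=4N\cdot40^k.$$
Define $Q_j$ by $\nu([0,Q_j])=j$. Choose integers $e_j$ with $|e_j-Q_j|\le1$, $e_0=0$ and $e_D=R$. Call the intervals $(e_{j-1},e_j]$ *cells*.

The density of $\nu$ is at most $4/(\pi h)$, so each cell has length at least $\pi h/4-2$. On $[0,R/2]$ the density is at least $1.1/h$. The set $p-B_k$ lies in $[R/4,R/2]$, and each cell contains at most one of its points. Indeed, two such points would force $\nu([Q_{j-1},Q_j])\ge1.1(h-2)/h>1$.

Let $r_j$ be the point of $p-B_k$ in cell $j$ if there is one. Otherwise let $r_j=\lfloor(e_{j-1}+e_j)/2\rfloor$, which is at least $h/4$ from both ends of the cell. There is one $r_j$ in each cell, so Lemma 8 applies. Set
$$B_{k+1}=B_k\cup\{p+r_1,\dots,p+r_D\}.$$
This set lies in $[0,6T_k]\subset[0,T_{k+1}]$, and its points are at least $h/4=h_{k+1}$ apart. So the construction can continue.

Stage $k$ contributes the $D$ test functions $\ell_j(x-p)$. They lie in one packet of order $D$, with $q=(x-p)^2$ and $g$ proportional to $w(x-p)$. They are bounded by $\Lambda=(3T)^{14}$. Since $B_{k+1}\subset\{p\pm r_i\}$, the $j$th one equals 1 at $p\pm r_j$ and vanishes on the rest of $B_{k+1}$. It is negligible on $B_L\setminus B_{k+1}$, because those points exceed $20T_k>p+2R$.

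*Evaluating the rows.* Start from the interval $I_0=[h_0,T_0]$. At each stage, add the reflections in $p$ of all intervals obtained so far. The old intervals lie in $[0,T_k]$ and the new ones in $[3T_k,4T_k]$. We end with $2^L\ge n+1$ disjoint intervals with integer endpoints.

Choose $n$ of them, $I_1,\dots,I_n$, different from $I_0$. Let $\rho_i:I_0\to I_i$ be the corresponding composition of reflections. Let $\chi_i=1$ if their number is even, and $\chi_i=-1$ otherwise. For each integer $a\in I_i$, put
$$c_a=\begin{cases}(-1)^a\chi_iA_{ij}&\text{if }a=\rho_i(jh_0)\text{ for some }j\in\{1,\dots,N\},\\0&\text{otherwise.}\end{cases}$$
Add the site $a+\frac14$. Unless $a$ is the right endpoint of $I_i$, also add the site $a+\frac34$. Let $X$ consist of $B_L$ and all these sites. Then $X\subset[0,T]$ and $|X|=O(T)$.

Put $\theta=1/(\Lambda T^2N^3)$. For each such integer $a$, write $t=x-a-\frac14$ and $\gamma_a=3^{1/4}\theta^4c_a/2$, and add the test functions
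$$u_a(x)=\theta^{16t^2}3^{-t},\qquad v_a(x)=\frac8{\sqrt3}\,\theta^{-4}\,t\Big(t+\frac14-\gamma_a\Big)u_a(x).$$
They lie in one packet of order 2. Their values near $a$ are as follows.

| $x$ | $a-\frac14$ | $a$ | $a+\frac14$ | $a+\frac34$ |
|---|---|---|---|---|
| $u_a$ | $\sqrt3\,\theta^4$ | $3^{1/4}\theta$ | $1$ | $\theta^4/\sqrt3$ |
| $v_a$ | $1+4\gamma_a$ | $\theta c_a$ | $0$ | $1-\frac43\gamma_a$ |

Every other site has $t\in\frac14\mathbb Z$ and $|t|\ge\frac34$. Over those sites, $|u_a|$ sums to $O(\theta^9)$ and $|v_a|$ sums to $O(\theta^5)$.

Each copying stage adds as many test functions as sites. Each row adds one more test function than it adds sites. Hence the number $M$ of test functions, which is also the total order of the packets, is
$$M=|X|-N+n.\tag{4.3}$$

**Proposition 9.** *Let $y\in[-2,2]^X$ satisfy $|y_x|\le1$ for $x\in B_0$. Suppose that $|\sum_{x\in X}f(x)y_x|\le\theta^4$ for every test function $f$. Then $|y_x|<2$ for all $x\in X$, and $|\sum_jA_{ij}\,y_{jh_0}|\le1/N$ for all $i$.*

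*Proof:* Put $y_x=0$ for $x\notin X$. For each integer $a\in I_i$, the conditions for $u_a$ and $v_a$ give
$$y_{a+1/4}=O(\theta),\qquad y_{a-1/4}+y_{a+3/4}+\theta c_ay_a=O(\theta^4).\tag{4.4}$$
At the left endpoint $a$ of $I_i$ we have $y_{a-1/4}=0$. By induction along $I_i$, it follows that $y_x=O(T\theta)$ at every noninteger site.

The noninteger sites therefore contribute $O(\Lambda T^2\theta)=O(N^{-3})$ to the condition for $\ell_j(x-p)$. That condition becomes
$$y_{p+r_j}=-y_{p-r_j}+O(N^{-3}).$$
At stage $k$, the point $p-r_j$ is either in $B_k$ or not a site. Induction over the $L\le N$ stages gives $|y_x|\le1+O(N^{-2})$ on $B_L$, which proves the first claim. It also gives
$$y_{\rho_i(jh_0)}=\chi_i\,y_{jh_0}+O(N^{-2}).\tag{4.5}$$

Now multiply the second relation in (4.4) by $(-1)^a$ and sum over the integers $a\in I_i$. The noninteger terms cancel in pairs, except for the two outermost ones, which are zero. After dividing by $\theta$,
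$$\chi_i\sum_jA_{ij}\,y_{\rho_i(jh_0)}=O(T\theta^3).$$
Since $A$ has row sums 1, equation (4.5) yields $\sum_jA_{ij}y_{jh_0}=O(N^{-2})$. □

**4.4. From Sites to the Line.** It remains to make the integrals $\langle s,f\rangle$ behave like the sums in Proposition 9.

*Proof of Theorem 6:* **Membership.** We follow [19, 3]. Take a bounded interval that holds all but $\varepsilon/4$ of the mass of each Gaussian. A point $x\in\mathbb R^{m+1}$ with $\|x\|_1=1$ divides it into consecutive pieces with relative lengths $|x_j|$ and signs $\operatorname{sgn}x_j$. The $m$ signed masses form an odd map of $x$. This map is $2^{\operatorname{poly}(\lambda)}$-Lipschitz and computable to any precision in polynomial time. Finding an approximate zero of such a map is the Borsuk–Ulam problem, which is in PPA [14, 1].

**The instance.** Put $W=10T$, and let $g_{\rm ref}$ be the density of $\mathcal N(-5T,1)$. Let $H$ be a polynomial bound on $W$, $|X|$ and $M$, and on $\|f\|_\infty$, $\|f'\|_\infty$ and $\|f\|_1$ whenever $f$ is a test function or $g_{\rm ref}$. Each such $f$ has negligible $L^1$ norm outside $[-W,W]$. Let $\eta$ be the largest power of $1/2$ that is at most $\theta^4/(NH^3)$.

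Center a *block* at each site. Its length is $\eta$ at a source site and $2\eta$ at any other site. The blocks are disjoint. Define a sign function
$$\kappa(x)=\begin{cases}1&\text{on the blocks and outside }[-W,W],\\(-1)^{\lfloor x/\eta^2\rfloor}&\text{elsewhere.}\end{cases}$$
Call its cuts *pins*. They lie in $\eta^2\mathbb Z\cap[-W,W]$, so their number is $m_{\rm pin}=O(H/\eta^2)$. The *window* of a pin $z$ is $[z-\eta^4,z+\eta^4]$. The windows are disjoint.

The instance consists of the following Gaussians:

- the $M$ Gaussians that Lemma 7 provides for our packets;
- the Gaussian $g_{\rm ref}$;
- the Gaussian $\mathcal N(z,\eta^8/9)$ for every pin $z$.

There are $m_0=M+1+m_{\rm pin}$ of them. Let $\varepsilon_0\le2^{-N}$ be the smallest tolerance that Lemma 7 requires. The instance can be computed in polynomial time.

Suppose that $s$ has at most $m_0$ cuts and $\varepsilon_0$-hides these Gaussians, with common value $\beta$. We decode $s$ in three steps.

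**Step 1: removing the pins.** A pin's Gaussian has mass above $0.99$ on its window, while $|\beta|+\varepsilon_0\le3/4$. So $s$ has a cut in every window.

Define $\tilde s=s\kappa$ outside the windows, and continue it through each window with the value it has just to the left. Suppose a window contains $k\ge1$ cuts of $s$. Since $\kappa$ has exactly one cut there, $\tilde s$ has no cut in the window if $k$ is odd and one if $k$ is even. In both cases it has at most $k-1$. Hence
$$\tilde s\text{ has at most }m_0-m_{\rm pin}=M+1\text{ cuts.}\tag{4.6}$$
For $x\in X$, let $y_x$ be $\eta^{-1}$ times the integral of $\tilde s$ over the block of $x$. Then $|y_x|\le2$, and $|y_x|\le1$ on $B_0$.

**Step 2: the linear system holds.** Let $f$ be a test function or $g_{\rm ref}$. We claim that
$$\langle s,f\rangle=\eta\sum_{x\in X}f(x)y_x+O(H^2\eta^2).\tag{4.7}$$
We have $s=\kappa\tilde s$ outside the windows, whose total length is $O(H\eta^2)$. So replacing $s$ by $\kappa\tilde s$ costs $O(H^2\eta^2)$. We split $\int\kappa\tilde sf$ into three parts.

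- The part outside $[-W,W]$ is negligible.
- On the block of $x$ we have $\kappa=1$, and the integral is $\eta f(x)y_x+O(H\eta^2)$. There are at most $H$ blocks.
- By (4.6), the rest splits into $O(H)$ intervals on which $\tilde s$ is constant. On such an interval $J$, the function $\kappa$ has a primitive bounded by $\eta^2$. Integration by parts bounds the integral over $J$ by $\eta^2H(2+|J|)$. These bounds sum to $O(H^2\eta^2)$.

This proves (4.7).

The density $g_{\rm ref}$ is negligible on $X$, so (4.7) gives $\beta=O(H^2\eta^2)$. For a test function $f$, Lemma 7 with $u=s-\beta$ gives
$$|\langle s,f\rangle|\le2^{-N}+|\beta|H=O(H^3\eta^2).$$
By (4.7) again, $|\sum_xf(x)y_x|=O(H^3\eta)\le\theta^4$. So Proposition 9 applies to $y$.

**Step 3: counting cuts.** Since $|y_x|<2$, the function $\tilde s$ has a cut inside each of the $|X|-N$ non-source blocks. All of these blocks lie to the right of $T_0+1$. By (4.3) and (4.6), $\tilde s$ has at most $n+1$ cuts in $(-\infty,T_0+1]$, which contains the source blocks.

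Concatenate the restrictions of $\tilde s$ to the source blocks, and stretch the result to $[0,N]$. Deleting intervals cannot increase the number of sign changes. We obtain $s^*$ with at most $n+1$ cuts and $\int_{j-1}^js^*=y_{jh_0}$. By Proposition 9, it solves the problem of Lemma 5. This proves PPA-hardness.

**The three restrictions.** We use disjoint copies, as in [3, 6]. Take $K$ translates of the instance, so that $m=Km_0$. Place them in disjoint intervals, each holding all but $\varepsilon_0/4$ of the mass of its own Gaussians. The standard deviations and their inverses are polynomially bounded. So, for fixed $\delta$, a polynomially large $K$ ensures
$$m^{1-\delta}<K,\qquad2^{-m^\delta}\le\varepsilon_0/4,\qquad\max_i\sigma_i/\min_i\sigma_i\le m^\delta.$$
A solution with at most $m+m^{1-\delta}$ cuts has at most $m_0$ cuts in one of the intervals. Restrict it to that interval and extend it by constants on both sides. This changes each integral of that copy by at most $\varepsilon_0/2$. The result $\varepsilon_0$-hides the copy and can be decoded as above. □

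*Remark* 2. More output values do not help. Suppose a step function makes the $m$ observed laws agree within total variation distance $\varepsilon/2$, and no value has probability above $2/3$ under the first law. Some set of values then has probability in $[1/3,2/3]$ under that law. Merging the values inside and outside this set gives an $\varepsilon$-hiding sign function with no additional cuts.

## 5. Algorithms

**5.1. Equal Variances.** We now give an efficient construction in the setting of [20].

**Theorem 10.** *If all variances are equal, Gaussian Halving can be solved deterministically in time polynomial in $\lambda$.*

Translates of one Gaussian form a Chebyshev system. It is classical that the error of a best $L^1$ approximation from such a system has a sign pattern orthogonal to the system [15]. To turn this into a polynomial-time algorithm, we need the sign pattern to be numerically stable.

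It suffices to achieve error $O(\varepsilon)$. Rescale by a rational number close to $1/\sigma$, so that we may treat the variance as 1, and delete repeated means. Choose an integer $r=O(\lambda)$, $r\ge1$, such that $[\mu_i-r,\mu_i+r]$ holds all but $\varepsilon$ of the mass of $g_i$.

We solve each connected component of the union of these intervals separately, with as many cuts as it has means. Negating a solution preserves halving, so the solutions can be joined without new cuts. We may thus work on a single interval $J=[-W,W]$ with $W=\operatorname{poly}(\lambda)$. Add one more mean $\mu_0=W$, with density $g_0$. For $a\in\mathbb R^m$, put
$$f_a=g_0-\sum_{i=1}^ma_ig_i.$$

**Lemma 11.** *Each $f_a$ has at most $m$ real zeros. Moreover, one can compute $\xi=2^{-\operatorname{poly}(\lambda)}$ such that, for every $a$, the set $E_a=\{x\in J:|f_a(x)|\le\xi\}$ has measure at most $\varepsilon$.*

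*Proof:* Take $x_0<\dots<x_m$ and let $G=(g_i(x_j))_{i,j=0}^m$. Up to positive row and column factors, $G$ is the matrix in (3.2), so it is invertible. Its entries are at most 1, and the coefficient of $g_0$ in $f_a$ is 1. Cramer's rule gives
$$\max_j|f_a(x_j)|\ge\frac{|\det G|}{(m+1)!}>0.\tag{5.1}$$
This proves the first claim.

If $E_a$ has measure above $\varepsilon$, we can choose the $x_j$ in $E_a$ with gaps at least $\varepsilon/m$. The means have gaps at least $2^{-\operatorname{poly}(\lambda)}$, and the expectation in (3.2) is at least $e^{-(m+1)W^2}$. Each row and column factor is at least $e^{-O(W^2)}$. So the right side of (5.1) has an explicit lower bound $2^{-\operatorname{poly}(\lambda)}$. Choosing $\xi$ below this bound gives a contradiction. □

*Proof of Theorem 10:* The function $\Phi(a)=\int_J|f_a|$ is convex. Since $f_a$ has finitely many zeros, $\Phi$ is differentiable, with
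$$\partial_i\Phi(a)=-\int_J\operatorname{sgn}(f_a)\,g_i.$$
Let $a^*$ minimize $\Phi(a)+\varepsilon^2\|a\|_2^2$. From $\Phi(0)\le1$ we get $\|a^*\|_2\le1/\varepsilon$. Hence $\|\nabla\Phi(a^*)\|_2=2\varepsilon^2\|a^*\|_2\le2\varepsilon$. So $\operatorname{sgn}f_{a^*}$ has at most $m$ cuts and error at most $2\varepsilon$ on $J$.

We now approximate it. For $\|a\|_2\le2/\varepsilon$, Taylor expansion approximates $f_a$ on $J$ within $2^{-b}$ by a rational polynomial of degree $\operatorname{poly}(\lambda,b)$. Real roots of rational polynomials can be isolated and refined in polynomial time. So $\Phi$ can be evaluated to any precision in polynomial time. The ellipsoid method [9] then minimizes the regularized objective to any precision in polynomial time. By strong convexity, this also approximates $a^*$. We can therefore compute a rational polynomial $P$ with $|P-f_{a^*}|\le\xi/2$ on $J$.

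On the set $\{x\in J:|P(x)|>\xi/2\}$, the signs of $P$ and $f_{a^*}$ agree. Its complement in $J$ lies in $E_{a^*}$. Shrink its components to intervals with rational endpoints, losing measure at most $\varepsilon$. Put $s=\operatorname{sgn}P$ on these intervals, and extend $s$ with a cut only between consecutive intervals of opposite sign.

Each cut corresponds to a different zero of $f_{a^*}$, so there are at most $m$. By Lemma 11, $s$ differs from $\operatorname{sgn}f_{a^*}$ on a subset of $J$ of measure at most $2\varepsilon$. Its error is therefore $O(\varepsilon)$. □

**5.2. Arbitrary Variances.** General Consensus-Halving is already PPA-hard at constant error [2]. Gaussians behave differently.

**Theorem 12.** *For arbitrary means and variances, Gaussian Halving can be solved deterministically in time $\exp(O(\log^3(\lambda/\varepsilon)))$.*

We use dynamic programming, as [6] does for single blocks with bounded overlap. Here any number of Gaussians may overlap. We therefore summarize a partial solution by a few local moments, an idea familiar from the fast multipole method [8].

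Put $S=\lambda/\varepsilon$ and $\zeta=S^{-C}$ for a large constant $C$. Choose an integer $r=\Theta(\sqrt{\log(1/\zeta)})$ with $e^{-r^2/2}\le\zeta$. Let $J_i$ be a closed interval centered at $\mu_i$, with rational radius between $r\sigma_i$ and $2r\sigma_i$. The mass of $g_i$ outside $J_i$ is at most $\zeta$.

*The tree.* We build a binary tree of closed intervals. The root has length $2^{O(\lambda)}r$ and contains every $J_i$ in its interior. An interval $I$ is a leaf if $|I|\le\varepsilon\sigma_i/(16m)$ for every $i$ such that $J_i$ meets $I$.

Otherwise we split $I$ at a point of its middle third that avoids all $J_i$ with $|J_i|<|I|/(4m)$. These $J_i$ have total length below $|I|/4$. So such a point exists and can be chosen with polynomially many bits.

The depth is $O(\lambda+\log r)$. At each depth, only $O(mr/\varepsilon)$ intervals can meet $J_i$ and be longer than $\varepsilon\sigma_i/(16m)$. So the tree has $Z=O(S^3r^2)$ nodes. The *home* of $i$ is the lowest node containing $J_i$. It is never a leaf.

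*Signatures.* Divide a node $I$ into *pieces* at the distances $2^{-k}|I|$ from both of its endpoints, for $1\le k\le\lceil\log_2(4m)\rceil$. For a piece $K$, let $P_{K,l}$ be the Legendre polynomial of degree $l$ on $K$, normalized to have maximum absolute value 1 there. Let $d$ be a sufficiently large constant multiple of $\log(1/\zeta)$.

The *signature* of a sign function $s$ on $I$ consists of its number of cuts, its first and last signs, and the integers
$$\Big\lfloor\frac1{\zeta|K|}\int_KsP_{K,l}\Big\rfloor\qquad\text{for all pieces }K\text{ and all }0\le l\le d.$$
Functions with at most $m$ cuts have $\exp(O(\log^3S))$ possible signatures.

**Lemma 13.** *If $s$ and $s'$ have the same signature on $I$, and $J_i\not\subset I$, then $|\int_I(s-s')g_i|\le\zeta'$, where $\zeta'=O(rd^2\zeta)$.*

*Proof:* The pieces that miss $J_i$ contribute at most $2\zeta$ in total. Suppose that $J_i$ meets $I$. Then it contains an endpoint of $I$. That endpoint is the splitting point of an ancestor, so $|J_i|\ge|I|/(4m)$.

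A piece at distance $x$ from this endpoint has length at most $\max(x,|I|/(4m))$. Hence each piece meeting $J_i$ has length at most $|J_i|$ and lies within $6r\sigma_i$ of $\mu_i$.

In that range, $\sigma_ig_i$ is within $\zeta$ of its Taylor polynomial at $\mu_i$ of degree $d$, because $r^2=O(\log(1/\zeta))$. This polynomial is bounded by 1 there, so its $l$th Legendre coefficient on such a piece $K$ is at most $2l+1$. The piece thus contributes at most $(2+(d+1)^2)\,\zeta|K|/\sigma_i$. The lengths of these pieces sum to at most $12r\sigma_i$. □

We choose $C$ so that $Z\zeta'\le\varepsilon/16$ and $\zeta\le\varepsilon/(40m)$.

---

**Algorithm 1** Gaussian Halving by local moments

1. At each leaf, store the two constant sign functions.
2. At each internal node $I$, from the bottom up:
   - Form all concatenations, with at most $m$ cuts, of functions stored at the two children.
   - For each $i$ whose home is $I$, compute $\int_Isg_i$ within $\varepsilon/8$. Discard $s$ if the computed value exceeds $\varepsilon/2$ in absolute value.
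   - Store one remaining function for each signature that occurs.
3. Return any function stored at the root, extended by constants.

---

*Proof of Theorem 12:* The running time follows from the bounds on the numbers of nodes and signatures. The restriction of a returned function $s$ to the home of $i$ has passed the test there. So $|\langle s,g_i\rangle|\le\varepsilon/2+\varepsilon/8+\zeta\le\varepsilon$.

It remains to show that the root stores a function. Take an exact solution from Theorem 3, restrict it to the root, and move each cut to the left endpoint of its leaf. Every leaf has mass at most $\varepsilon/(40m)$ under every $g_i$. We obtain a function $s^\circ$ that is constant on leaves, has at most $m$ cuts, and satisfies $|\int_{\rm root}s^\circ g_i|\le\varepsilon/8$.

Let $Z_I$ be the number of nodes in the subtree of $I$. We claim that $I$ stores a function $s$ with the same number of cuts and the same end signs as $s^\circ|_I$, such that
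$$\Big|\int_I(s-s^\circ)g_i\Big|\le Z_I\zeta'\qquad\text{whenever }J_i\not\subset I.$$
This is clear at a leaf. At an internal node, concatenate the functions given by induction. The result has the required number of cuts and end signs. Its error is at most $(Z_I-1)\zeta'$ for every $i$ such that $J_i$ lies in neither child.

If $I$ is the home of $i$, this gives $|\int_Isg_i|\le\varepsilon/8+\zeta+Z\zeta'\le\varepsilon/4$. So the concatenation passes every test, and some function with the same signature is stored. By Lemma 13, passing to that function adds at most $\zeta'$ to the error whenever $J_i\not\subset I$. This proves the claim, and the root stores a function. □

## 6. Open Problems

- Is there an algorithm for arbitrary variances that is polynomial in $\lambda$ and $1/\varepsilon$? Theorem 12 is quasipolynomial, and Theorem 6 does not rule such an algorithm out.
- Our hard instances use standard deviations that differ by a factor of up to $m^\delta$. Does hardness persist when this factor is bounded by a constant?
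- The mirrors use many distinct variances. What is the complexity when only two distinct variances occur?

## References

[1] Aisenberg, J., Bonet, M. L., & Buss, S. (2020). 2-D Tucker is PPA complete. *Journal of Computer and System Sciences, 108*, 92–103.

[2] Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2022). Constant inapproximability for PPA. *STOC 2022*.

[3] Filos-Ratsikas, A., Frederiksen, S. K. S., Goldberg, P. W., & Zhang, J. (2018). Hardness results for Consensus-Halving. *MFCS 2018*. arXiv:1609.05136.

[4] Filos-Ratsikas, A., & Goldberg, P. W. (2018). Consensus Halving is PPA-complete. *STOC 2018*. arXiv:1711.04503.

[5] Filos-Ratsikas, A., & Goldberg, P. W. (2019). The complexity of splitting necklaces and bisecting ham sandwiches. *STOC 2019*. arXiv:1805.12559.

[6] Filos-Ratsikas, A., Hollender, A., Sotiraki, K., & Zampetakis, M. (2023). Consensus-Halving: Does it ever get easier? *SIAM Journal on Computing, 52*(2). arXiv:2002.11437.

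[7] Fotakis, D., Kalavasis, A., Kontonis, V., & Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *COLT 2021*.

[8] Greengard, L., & Rokhlin, V. (1987). A fast algorithm for particle simulations. *Journal of Computational Physics, 73*(2), 325–348.

[9] Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[10] Hobby, C. R., & Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society, 16*(4), 665–670.

[11] Itzykson, C., & Zuber, J.-B. (1980). The planar approximation. II. *Journal of Mathematical Physics, 21*(3), 411–421.

[12] Kalavasis, A., Mehrotra, A., Zampetakis, M., Zhou, F., & Zhu, Z. (2026). Mean estimation from coarse data: Characterizations and efficient algorithms. arXiv:2602.23341.

[13] Neyman, J. (1946). Un théorème d'existence. *Comptes Rendus de l'Académie des Sciences, 222*, 843–845.

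[14] Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences, 48*(3), 498–532.

[15] Pinkus, A. (1989). *On $L^1$-Approximation*. Cambridge University Press.

[16] *The PPA-hardness threshold for Consensus Halving*. Preprint, arXiv:2612.46886.

[17] Rosett, R. N. (1959). A statistical model of friction in economics. *Econometrica, 27*(2), 263–267.

[18] Saff, E. B., & Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

[19] Simmons, F. W., & Su, F. E. (2003). Consensus-halving via theorems of Borsuk-Ulam and Tucker. *Mathematical Social Sciences, 45*(1), 15–25.

[20] Zhu, Z. *On learning in the presence of friction*. Senior project, Yale University.
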